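\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LF}{\texttt{LF-CB}}
\newcommand{\Inv}{\texttt{Inv-CB}}
\newcommand{\RS}{\texttt{RS-Inv-CB}}

\title{Generalized Linear Bandits with an Unknown Link}
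\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generalized linear contextual bandits with arbitrary arm sets when the algorithm does not know the link function. The link is only assumed to be increasing, with slopes between $1/\kappa$ and $1$. We show that not knowing it has no statistical cost: the minimax regret is $\widetilde\Theta(\kappa d\sqrt T)$, as it is for a known link, and the upper bound persists when an adversary picks a new link in every round. There is, however, a computational cost. We give a polynomial-time algorithm whose regret grows as $T^{2/3}$, and prove under the noisy XOR conjecture that no polynomial-time algorithm has a smaller exponent, even with two arms per round. This gap closes for smooth links, for which we obtain $\widetilde O(\sqrt T)$ regret in polynomial time with a number of policy updates polylogarithmic in $T$. For bounded exponential families, the leading term of our regret is the optimal $\kappa$-independent one, although the algorithm is never told which family generates the rewards.
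\end{abstract}

\section{Introduction}

In a generalized linear contextual bandit, an algorithm receives a set of arms $\cX_t\subset\R^d$ in each of $T$ rounds and plays one of them. An arm $x$ has mean reward $\mu(\ip{x}{\theta^*})$, where $\theta^*$ is unknown and $\mu$ is an increasing link function. Filippi et al.~\cite{FCGS} obtained regret $\widetilde O(\kappa d\sqrt T)$, where $\kappa$ measures how much the slope of $\mu$ varies. For logistic rewards, $\kappa$ was later moved into a lower-order term \cite{FACF,AFC}. Sawarni, Das, Barman and Sinha~\cite{SDBS} did so for every bounded exponential family, with algorithms that are efficient and rarely update their policy; see \cite{YO} for recent progress.

All these algorithms take $\mu$ as an input. This is a strong requirement: a practitioner may trust that a higher score makes a click or a recovery more likely without knowing the curve that relates the two. It is also a curious one, since the best arm is $\arg\max_x\ip{x}{\theta^*}$ whatever the link is. Yet the obvious ways of removing it fail. Fitting a wrong link biases the estimate of $\theta^*$. Learning the link is a nonparametric problem with error of order $T^{-1/3}$, which suggests regret $T^{2/3}$. Ignoring the reward model and treating each $\theta$ as an expert \cite{ACFS} gives regret $\widetilde O(\sqrt{KdT})$ with $K$ arms, which is vacuous for large arm sets. In this work we determine what knowledge of the link is worth, both statistically and computationally.

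\subsection{Our Contributions}

$\bullet$ We propose \LF, a link-free algorithm with regret $O(\kappa d\sqrt T\log(ST))$, where $S$ bounds $\|\theta^*\|$ (Theorem~\ref{thm:lf}). The arm sets may be infinite and adversarial. The link need not be smooth or convex, and it may change adversarially in every round. We prove an $\Omega(\kappa d\sqrt T)$ lower bound for a fixed and known link (Theorem~\ref{thm:stat}), so the dependence on each of $\kappa$, $d$ and $T$ is optimal up to the logarithm.

\noindent$\bullet$ For a fixed unknown link, we propose the polynomial-time algorithm \Inv, with regret $\widetilde O(d\sqrt T+\sqrt d\,T^{2/3})$ for constant $\kappa$ (Theorem~\ref{thm:inv}). Under the noisy XOR conjecture, the exponent $2/3$ is optimal among polynomial-time algorithms (Theorem~\ref{thm:hard}).

\noindent$\bullet$ For a fixed unknown \emph{smooth} link, we propose \RS, which runs in polynomial time and rarely updates its policy (Theorem~\ref{thm:rs}). Its leading regret term is $\widetilde O(d\sqrt T)$ for constant $\kappa$ and smoothness. For a bounded exponential family with unknown base measure, the leading term is $\widetilde O\big(d\sqrt{\sum_t\dot\mu(\ip{x_t^*}{\theta^*})}\big)$. This is the rate that \cite{SDBS} obtain when the family is known.

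\subsection{Important Remarks on Contributions and Comparison with Prior Work}

\begin{remark}[\textbf{Unknown links}]
To our knowledge, earlier guarantees of the form $\mathrm{poly}(d)\sqrt T$ restrict the arms. Kang et al.~\cite{Kang} use Stein's identity and need arms drawn independently from a known density; see also \cite{DBG} for later work on such single-index bandits. Rajaraman et al.~\cite{RHJR} study ridge rewards on the unit ball. The result closest to Theorem~\ref{thm:lf} is due to Lattimore~\cite{Lat}, who obtains $\widetilde O(d\sqrt T)$ regret for changing ridge losses when the losses and the fixed arm set are both convex. We need neither kind of convexity and no distributional assumption.
\end{remark}

\begin{remark}[\textbf{$\kappa$-independence}]
Theorem~\ref{thm:stat} shows that $\kappa$ cannot leave the leading term without smoothness. With smoothness it can, for every unknown link (Corollary~\ref{cor:free}). We achieve this in polynomial time only for exponential families. Our lower-order terms and update counts are polynomial in $\kappa$, with larger exponents than in \cite{SDBS}. Moreover, our $\kappa$ bounds the slope on a whole interval, while theirs bounds it only at the arms.
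\end{remark}

\begin{remark}[\textbf{Techniques}]
Our main tools are an optimal design that serves all links at once (Lemma~\ref{lem:design}) and a confidence ellipsoid for the pair $(\theta^*,\mu^{-1})$ (Section~\ref{sec:inv}). We combine them with inverse gap weighting \cite{FR,FKQR}, exploration by optimization \cite{LS,XZ}, the online Newton step \cite{HAK}, and determinant doubling \cite{APS}. Efficient regression with an unknown link goes back to the Isotron \cite{KS,KKKS}, and the inverse link appears in the analysis of \cite{GGKS}. Theorem~\ref{thm:hard} is in the spirit of hardness results for noisy halfspaces \cite{Dan,CKMY,DKMR}. Its proof uses moment matching and a signed kernel, as in \cite{LBP}.
\end{remark}

\section{Notations and Preliminaries}

\textbf{Notations:} We write $\|x\|$ for the Euclidean norm and $\|x\|_{\bA}=\sqrt{x^\top\bA x}$. For a distribution $p$ and a function $e$ on the arms, $\|e\|_p^2=\E_{x\sim p}[e(x)^2]$. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, and a tilde also hides logarithms. Throughout, $T\ge2$ and $S,\kappa,R\ge1$.

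\begin{definition}[Links]
The class $\cL_\kappa$ consists of all $\mu:\R\to\R$ with
\[
(z-z')/\kappa\le\mu(z)-\mu(z')\le z-z'\qquad\text{for all }z\ge z'.
\]
A link is \emph{$R$-smooth} if it is differentiable and $\log\dot\mu$ is $R$-Lipschitz.
\end{definition}

Only the values of $\mu$ on $[-S,S]$ will matter, so a link such as the logistic or probit function is continued along its tangents outside that interval. A \emph{bounded GLM} is a model in which the reward at index $z$ has density proportional to $e^{rz}$ with respect to some base measure on $[0,1]$. Its variance is $\dot\mu(z)$, and $|\ddot\mu|\le\dot\mu$ by the self-concordance lemma of \cite{SDBS}. Its link is therefore $1$-smooth.

In both problems below, $\|\theta^*\|\le S$ and each $\cX_t$ is a nonempty compact subset of the unit ball. An adversary who knows $\theta^*$ and the past chooses $\cX_t$. The algorithm plays $x_t\in\cX_t$ and observes $r_t\in[0,1]$ with conditional mean $f_t(x_t)$. It knows $S$, $\kappa$, $T$ and, where relevant, $R$. With $x_t^*$ an optimal arm, the regret is
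\[
\Reg_T=\sum_{t=1}^T\big(f_t(x_t^*)-f_t(x_t)\big).
\]

\noindent\textbf{Problem 1 (fixed link):} Here $f_t(x)=f(x)=\mu(\ip{x}{\theta^*})$ for an unknown $\mu\in\cL_\kappa$.

\smallskip
\noindent\textbf{Problem 2 (changing links):} Here $f_t(x)=\mu_t(c_t\ip{x}{\theta^*})$. The adversary chooses $\mu_t\in\cL_\kappa$ and $c_t\in[0,1]$ together with $\cX_t$, and reveals neither. Problem 1 is a special case.

\smallskip
A policy maps arm sets to distributions over arms, and a \emph{policy update} is a round in which this map changes (setting \textbf{M2} of \cite{SDBS}). In statements about running time, arm sets are lists of at most $K$ vectors, and polynomial means polynomial in $d,K,T,\kappa,R,S$. As is customary, convex programs are treated as solved exactly. We put $\iota=C_0\log(2dS\kappa RT)$, with $R=1$ when smoothness is not assumed. The absolute constant $C_0$ is large and is chosen after all others.

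\subsection{Optimal Design Policies}

\begin{lemma}[Kiefer--Wolfowitz \cite{KW}; computation in \cite{Kha}]\label{lem:kw}
For any finite family of vectors $z\in\R^d$, one can compute in polynomial time a distribution $\pi$ on the family such that $\max_z\ip z\vartheta^2\le2d\,\E_{z\sim\pi}\ip z\vartheta^2$ for all $\vartheta\in\R^d$.
\end{lemma}

We need an analogue for unknown links. For a finite arm set $\cX$, let $\cF_\theta$ be the set of $f:\cX\to[0,1]$ for which some $c\in[0,1]$ satisfies
\begin{equation}\label{eq:class}
\frac c\kappa\ip{x-x'}\theta\le f(x)-f(x')\le c\ip{x-x'}\theta\qquad\text{whenever }\ip{x-x'}\theta\ge0 .
\end{equation}
These constraints are linear in $(f,c)$, so $\cF_\theta$ is a polytope. In both problems $f_t\in\cF_{\theta^*}$. Let $\cF=\bigcup_{\theta\in\R^d}\cF_\theta$.

\begin{lemma}[Link-free design]\label{lem:design}
Let $\bar f:\cX\to\R$ be any function with values in an interval of length $\Delta$. One can compute in polynomial time a distribution $p$ on $\cX$ such that
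\[
\max_{x\in\cX}|f(x)-\bar f(x)|\le\Delta/4+11\kappa\sqrt d\,\|f-\bar f\|_p\qquad\text{for all }f\in\cF.
\]
\end{lemma}

\begin{proof}
Cut the interval into $M=\lceil10\kappa\sqrt d\rceil$ equal pieces, and group the arms by the piece that contains $\bar f(x)$. Pick an anchor in each nonempty group, and let $a(x)$ be the anchor of $x$. Apply Lemma~\ref{lem:kw} to the vectors $x-a(x)$ to get a distribution $\pi$ on $\cX$. Let $p$ be the equal mixture of $\pi$, the law of $a(x)$ under $\pi$, and the uniform distribution on the anchors.

Take $f\in\cF_\theta$, and put $e=f-\bar f$ and $\vartheta=c\theta$. By \eqref{eq:class},
\[
|\ip{x-a(x)}\vartheta|\le\kappa|f(x)-f(a(x))|\le\kappa\big(|e(x)|+|e(a(x))|+\Delta/M\big).
\]
Taking $L^2(\pi)$ norms and using Lemma~\ref{lem:kw} and \eqref{eq:class}, every arm satisfies
\[
|f(x)-f(a(x))|\le|\ip{x-a(x)}\vartheta|\le\kappa\sqrt{2d}\,\big(2\sqrt3\,\|e\|_p+\Delta/M\big).
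\]
Each anchor has mass at least $1/(3M)$, so $|e(a(x))|\le\sqrt{3M}\|e\|_p$. Finally,
$|e(x)|\le|f(x)-f(a(x))|+|e(a(x))|+\Delta/M$. The claim follows from $(\kappa\sqrt{2d}+1)/M\le1/4$ and $2\sqrt6\,\kappa\sqrt d+\sqrt{3M}\le11\kappa\sqrt d$.
\end{proof}

The term $\Delta/4$ does not vanish with more data, but a bandit algorithm can afford it. An arm that appears to be $\Delta$-suboptimal only has to be evaluated to within a fraction of $\Delta$. This gives the next lemma, proved in Appendix~\ref{app:lf}.

\begin{lemma}[Exploration]\label{lem:explore}
Let $\bar f:\cX\to[0,1]$, $\epsilon\in(0,1]$ and $L=1+\lceil\log_2(1/\epsilon)\rceil$. One can compute in polynomial time a distribution $p$ such that
\[
\max_xf(x)-\E_{x\sim p}f(x)\le(L+2)\epsilon+\frac{122\kappa^2d}\epsilon\,\|f-\bar f\|_p^2\qquad\text{for all }f\in\cF.
\]
\end{lemma}

\section{\LF}

In this section we present \LF\ (Algorithm~\ref{alg:lf}), which solves Problem 2. It keeps a distribution $q$ on a finite set $\Theta$ of parameters and stores nothing about the links. In each round it chooses a distribution $p$ over arms, together with a rule $s$ for reweighting $\Theta$ after a binary outcome $y$. The rule must satisfy
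\begin{equation}\label{eq:rule}
s(\theta\mid x,y)\ge\tfrac12,\qquad\sum_{\theta\in\Theta}q(\theta)\,s(\theta\mid x,y)=1\qquad\text{for all }x\in\cX,\ y\in\{0,1\}.
\end{equation}
The choice weighs regret against the growth of the weight of the true parameter:
\[
\Psi(p,s;\theta,f)=\max_xf(x)-\E_{x\sim p}f(x)-\gamma\,\E_{x\sim p,\;y\sim\Ber(f(x))}\log s(\theta\mid x,y).
\]

\begin{algorithm}[ht]
\caption{\LF: Link-Free Contextual Bandit Algorithm}\label{alg:lf}
\begin{algorithmic}[1]
\STATE Let $\Theta$ be a $T^{-2}$-net of $\{\|\theta\|\le S\}$ with $|\Theta|\le(3ST^2)^d$, and let $q_1$ be uniform on $\Theta$.
\STATE Set $\epsilon=\min\{1,\kappa d/\sqrt T\}$ and $\gamma=122\kappa^2d/\epsilon$.
\FOR{rounds $t=1,\dots,T$}
\STATE Observe $\cX_t$, and let $\cX\subseteq\cX_t$ be a finite $1/(ST)$-net of it.
\STATE Find $(p_t,s_t)$ minimizing $\max_{\theta\in\Theta}\max_{f\in\cF_\theta}\Psi(p,s;\theta,f)$ subject to \eqref{eq:rule} with $q=q_t$.
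\STATE Play $x_t\sim p_t$, observe $r_t$, and draw $y_t\sim\Ber(r_t)$.
\STATE Set $q_{t+1}(\theta)=q_t(\theta)\,s_t(\theta\mid x_t,y_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lf}
For Problem 2, \LF\ satisfies $\E[\Reg_T]=O\big(\kappa d\sqrt T\log(ST)\big)$.
\end{theorem}

\begin{remark}
The proof, in Appendix~\ref{app:lf}, never pays for the entropy of $\cL_\kappa$. Because $\cF_\theta$ is convex, averaging over the links that go with one $\theta$ produces another member of $\cF_\theta$. Lemma~\ref{lem:explore} then turns regret into information about $\theta^*$ alone. The algorithm takes exponential time, and Theorem~\ref{thm:hard} indicates that polynomial time is out of reach.
\end{remark}

\section{\Inv}\label{sec:inv}

We now turn to efficient algorithms for Problem 1. The equation $\mu(\ip x\theta)=u$ is not linear in $(\theta,\mu)$. The equivalent equation $\ip x\theta-g(u)=0$, with $g=\mu^{-1}$, is linear in $(\theta,g)$ for each fixed $u$. We take $u$ to be our own prediction. The residual $r_t-u$ then measures a linear function of the true pair, up to an unknown positive gain. The following estimator tolerates such gains.

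\smallskip
\noindent\textbf{Newton estimator:} To estimate $w^*\in\R^D$, start from $\tilde w_1=0$ and $\bA_1=\lambda\bI$, where $1/\lambda$ is a known bound on $\|w^*\|^2$. Step $t$ receives a closed convex set $\cW_t$ and computes $w_t=\arg\min_{w\in\cW_t}\|w-\tilde w_t\|_{\bA_t}$. It then receives a feature $\phi_t$ and a response $y_t$, and sets
\[
\bA_{t+1}=\bA_t+\phi_t\phi_t^\top,\qquad\tilde w_{t+1}=w_t+\bA_{t+1}^{-1}\phi_ty_t .
\]
In all our uses there are at most $T$ steps, and $1/\lambda$ and $\|\phi_t\|$ are polynomially bounded. Hence $\log(\det\bA_t/\det\bA_1)\le D\iota$.

Put $m_t=\ip{\phi_t}{w^*-w_t}$ and $k_t=\|\phi_t\|^2_{\bA_{t+1}^{-1}}$, and let $\E_t$ condition on everything known when $\phi_t$ is fixed. Call step $t$ \emph{regular with bias $\zeta_t$} if $w^*\in\cW_t$ and, almost surely under this conditioning,
\[
\E_ty_t=\alpha_tm_t+\zeta_t\ \text{ for some }\alpha_t\ge1,\qquad\E_ty_t^2\le20,\qquad|m_ty_t|\le20,\qquad k_ty_t^2\le20.
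\]

\begin{lemma}\label{lem:newton}
With probability at least $1-2e^{-\iota}$, for every $n$ such that the first $n$ steps are regular,
\[
\|\tilde w_{n+1}-w^*\|^2_{\bA_{n+1}}+\frac14\sum_{t\le n}m_t^2\le400D\iota+2\sum_{t\le n}\zeta_t^2 .
\]
\end{lemma}

\noindent\textbf{Level estimator with $N$ pieces:} Identify $g\in\R^{N+1}$ with the piecewise linear function on $[0,1]$ that takes the value $g_i$ at $i/N$. Then $g(u)=\ip{\mathbf h(u)}g$, where $\mathbf h(u)$ holds the interpolation weights. We run the Newton estimator on $w=(\theta,g)$, so that $D=d+N+1$. The target is $w^*=(\theta^*,g^*)$ with $g_i^*=\mu^{-1}(i/N)$. Some index in $[-S,S]$ has mean reward in $[0,1]$, so $|g_i^*|\le S+\kappa$. Let
\[
\cW_t=\big\{(\theta,g):\ g_i-g_{i-1}\ge1/N\text{ for all }i,\ \ g_0\le\ip x\theta\le g_N\text{ for all }x\in\cX_t\big\}.
\]
Each $w\in\cW_t$ predicts $f_w(x)=g^{-1}(\ip x\theta)\in[0,1]$. When $x_t$ is played, we use
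\begin{equation}\label{eq:level}
\hat r_t=f_{w_t}(x_t),\qquad\phi_t=\big(x_t,-\mathbf h(\hat r_t)\big)/\kappa,\qquad y_t=r_t-\hat r_t .
\end{equation}

\begin{algorithm}[ht]
\caption{\Inv: Inverse-Link Contextual Bandit Algorithm}
\begin{algorithmic}[1]
\STATE Set $N=\lceil(\kappa^2T)^{1/3}\rceil$, $G=\kappa^2(d+N)\iota$ and $\epsilon=\min\{1,\kappa\sqrt{dG/T}\}$.
\FOR{rounds $t=1,\dots,T$}
\STATE Observe $\cX_t$ and compute the iterate $w_t$ of the level estimator.
\STATE Compute $p_t$ from Lemma~\ref{lem:explore} with $\bar f=f_{w_t}$. Play $x_t\sim p_t$ and update using \eqref{eq:level}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:inv}
For Problem 1, \Inv\ runs in polynomial time and satisfies
$\E[\Reg_T]=\widetilde O\big(\kappa^2d\sqrt T+\kappa^{7/3}\sqrt d\,T^{2/3}\big)$.
\end{theorem}

Lemma~\ref{lem:newton} and Theorem~\ref{thm:inv} are proved in Appendix~\ref{app:inv}.

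\section{\RS}

In this section the link is $R$-smooth. We treat two cases: \textbf{(a)} an arbitrary $R$-smooth link, and \textbf{(b)} a bounded GLM with unknown base measure, where $R=1$. Our algorithm \RS\ (Algorithm~\ref{alg:rs}) first confines the means of the competitive arms to a short window, on which the link is nearly linear. It then learns only differences of means. The division into two kinds of rounds follows \cite{SDBS}.

\smallskip
\noindent\textbf{Frozen ellipsoids:} For a Newton estimator of dimension $D$, let $\beta=\sqrt{800D\iota}$. Its frozen ellipsoid is $\{w:\|w-\tilde w_\tau\|_{\bA_\tau}\le\beta\}$. Initially $\tau=1$, and $\tau$ is reset to $t$ as soon as $\det\bA_t>2\det\bA_\tau$.

\smallskip
\noindent\textbf{Warm-up at width $b\in(0,1]$:} Use a level estimator with $N=d+\lceil8000\kappa^4\iota/b^2\rceil$ pieces and frozen ellipsoid $\cE$. For each arm $x$, widen the interval $\{f_w(x):w\in\cE\cap\cW_t\}$ by $1/N$ on both sides and intersect it with $[0,1]$. Call the result $I(x)$. If some $I(x)$ is longer than $b$, play that arm and update the level estimator; this is a \emph{warm-up round}. Otherwise, put $u_t=\max_x\min I(x)$ and \emph{keep} the arms with $\max I(x)\ge u_t$.

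\begin{lemma}\label{lem:warm}
Let $\mu\in\cL_\kappa$. With probability at least $1-2e^{-\iota}$ there are $O(\kappa^2N^2\iota^2/b^2)$ warm-up rounds, and in every other round $x_t^*$ is kept and all kept arms satisfy $|f(x)-u_t|\le b$.
\end{lemma}

\noindent\textbf{Gap estimator:} Let $B=\lceil10^6(R\kappa^2\sqrt{d\iota}+R^2\kappa^4\iota)\rceil$ and $b=1/B$. A round that is not a warm-up round belongs to the \emph{cell} $j=\lceil u_t/b\rceil\in\{0,\dots,B\}$. A second Newton estimator, on $w=(\theta,a)$, models the gap between two kept arms as
\[
\Delta_w(x,x')=v\ip{x-x'}\theta/a_i .
\]
\begin{itemize}
\item In case (a), $a=(a_0,\dots,a_B)$ holds one unknown inverse slope per cell. We set $i=j$, $v=1$ and $\rho=\kappa$.
\item In case (b), $a$ has the single coordinate $a_0$, and we set $i=0$ and $\rho=1$. The first $\lceil\iota/b^2\rceil$ rounds in cell $j$ are \emph{variance rounds}, in which any kept arm is played. Afterwards $v$ is the average of $(r_t-jb)^2$ over those rounds, raised to $1/(2\kappa)$ if it is smaller.
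\end{itemize}
The constraint set is the polyhedron
\[
\cW'_t=\big\{(\theta,a):\ \text{all coordinates of $a$ lie in }[1,\rho],\ \ |\Delta_w(x,x')|\le8b\text{ for all kept }x,x'\big\}.
\]
With $\cE'$ the frozen ellipsoid of this estimator, let $J(x,x')$ be the interval $\{\Delta_w(x,x'):w\in\cE'\cap\cW_t'\}$. A kept arm $x$ is \emph{plausible} if $\max J(x,x')\ge0$ for every kept $x'$. Given a pair $(x,x')$, we draw a uniform sign $\sigma_t$ and play $x$ if $\sigma_t=1$ and $x'$ otherwise. With $\hat\Delta_t=\Delta_{w_t}(x,x')$, the update uses
\begin{equation}\label{eq:gap}
\begin{gathered}
\psi_t=\big(v(x-x'),-\hat\Delta_t\mathbf e_i\big)/\rho,\qquad\omega_t=\max\{v,\|\psi_t\|_{\bA_t^{-1}}\}^{-1/2},\\
\phi_t=\omega_t\psi_t,\qquad y_t=\omega_t\big(2\sigma_t(r_t-jb)-\hat\Delta_t\big).
\end{gathered}
\end{equation}
If a set needed above is empty, the algorithm plays any arm and makes no update.

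\begin{algorithm}[ht]
\caption{\RS: Rarely-Switching Inverse-Link Algorithm}\label{alg:rs}
\begin{algorithmic}[1]
\FOR{rounds $t=1,\dots,T$}
\STATE Observe $\cX_t$ and compute the intervals $I(x)$.
\IF{some $I(x)$ is longer than $b$}
\STATE Play that arm and update the level estimator using \eqref{eq:level}.
\ELSIF{this is a variance round}
\STATE Play a kept arm and record $(r_t-jb)^2$.
\ELSE
\STATE Choose plausible arms $x,x'$ (possibly equal) with the longest interval $J(x,x')$.
\STATE Play one of them at random and update the gap estimator using \eqref{eq:gap}.
\ENDIF
\STATE Reset $\cE$ or $\cE'$ if the corresponding determinant has more than doubled.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rs}
\RS\ runs in polynomial time and updates its policy at most $d\cdot\mathrm{poly}(\kappa,R,\iota)$ times. With probability at least $1-1/T$, its regret for Problem 1 is at most
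\begin{align*}
&O\big(\kappa(d+R^2\kappa^4\iota)\,\iota\sqrt T\big)+d^3\,\mathrm{poly}(\kappa,R,\iota)&&\text{in case (a)},\\
&O\Big(d\,\iota\sqrt{\textstyle\sum_{t\le T}\dot\mu(\ip{x_t^*}{\theta^*})}\Big)+d^3\,\mathrm{poly}(\kappa,\iota)&&\text{in case (b)}.
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:free}
For any unknown $R$-smooth link, the warm-up at width $1/(4R\kappa)$, followed by \LF\ with parameter $2$ in place of $\kappa$ on the kept arms, has
$\E[\Reg_T]=O(d\sqrt T\log(ST))+d^2\,\mathrm{poly}(\kappa,R,\iota)$.
\end{corollary}

The proofs are in Appendix~\ref{app:rs}.

\begin{remark}
The number of cells depends on $T$ only through logarithms, which is why no nonparametric rate appears. Randomizing between two arms cancels the unknown level of the link, as in \cite{KWS}. The remaining bias is proportional to the gap, so it can be absorbed as in \cite{LYW}. The choice of the pair follows \cite{Saha}, and the weights $\omega_t$ follow \cite{ZG}.
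\end{remark}

\section{Lower Bounds}

Our first lower bound shows that revealing the link would not improve Theorem~\ref{thm:lf} beyond its logarithm.

\begin{theorem}\label{thm:stat}
There is an absolute constant $C$ such that, if $d\ge C\log(2\kappa)$ and $T\ge\kappa^2d^2$, some $\mu\in\cL_\kappa$ has the following property. With Bernoulli rewards and the unit ball as the arm set, every algorithm that knows $\mu$ has $\E[\Reg_T]=\Omega(\kappa d\sqrt T)$ for some $\|\theta^*\|\le1$.
\end{theorem}

The second is computational. A $k$-XOR sample on $n$ variables consists of $k$ distinct uniformly random variables with uniformly random signs (the \emph{literals}) and a label $y\in\{\pm1\}$. In the \emph{null} model, the labels are uniform and independent. In the \emph{planted} model, $y$ is the product of the values of the literals under a hidden uniform assignment $\xi\in\{\pm1\}^n$, flipped independently with probability $\eta$.

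\begin{conjecture}[Noisy XOR]\label{conj}
There is $\eta\in(0,1/2)$ such that for every integer $A\ge1$ there is an odd $k\ge3$ for which no randomized polynomial-time algorithm, given $n^A$ samples, distinguishes the two models with error probability tending to zero.
\end{conjecture}

This is a weak form of the sparse LPN assumption \cite{Ale}. Known polynomial-time algorithms need about $n^{k/2}$ samples, and this is known to be necessary for statistical query and sum-of-squares algorithms \cite{FPV,KMOW}.

\begin{theorem}\label{thm:hard}
Assume Conjecture~\ref{conj}. For all $C,\epsilon>0$ there is a constant $\kappa$ such that no polynomial-time algorithm for Problem 1 with $S=2$ guarantees $\E[\Reg_T]\le F\,d^CT^{2/3-\epsilon}$, for any constant $F$. This holds even for Bernoulli rewards and i.i.d.\ arm sets of size two.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}. The reduction places one XOR sample at each of about $T^{1/3}$ levels of the link, and hides the noise of that sample in the local slope.

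\section{Conclusion and Future Work}

Over $\cL_\kappa$, the minimax regret of generalized linear bandits is the same, up to a logarithm, whether the link is known, unknown or changing. What an unknown link costs is computation. Under Conjecture~\ref{conj}, the best polynomial-time exponent is $2/3$, and it returns to $1/2$ once the link is smooth. We leave open whether the leading term of Corollary~\ref{cor:free} is attainable in polynomial time for all smooth links. We also leave open whether $O(\log\log T)$ batches fixed in advance suffice for stochastic arm sets, as they do for a known link \cite{SDBS}.

\appendix

\section{Regret Analysis of \LF}\label{app:lf}

\subsection{Proof of Lemma~\ref{lem:explore}}

Let $\bar x$ maximize $\bar f$, and put $\bar\Delta(x)=\bar f(\bar x)-\bar f(x)$. For $\ell=1,\dots,L$, apply Lemma~\ref{lem:design} to $\cX^\ell=\{x:\bar\Delta(x)\le2^\ell\epsilon\}$ to get $p_\ell$. Note that $\cX^L=\cX$. Let $p$ follow $p_\ell$ with probability $2^{-\ell}$ and play $\bar x$ with the remaining probability. Then $\E_p\bar\Delta\le L\epsilon$.

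Take $f\in\cF$ with maximizer $x^*$, and put $e=f-\bar f$. Let $\ell$ be the least index with $x^*\in\cX^\ell$, so that $\bar\Delta(x^*)\ge2^{\ell-1}\epsilon-\epsilon$. Since $\|e\|_{p_\ell}^2\le2^\ell\|e\|_p^2$, Lemma~\ref{lem:design} and the AM--GM inequality give
\[
e(x^*)\le2^{\ell-2}\epsilon+11\kappa\sqrt{d2^\ell}\,\|e\|_p\le2^{\ell-1}\epsilon+121\kappa^2d\|e\|_p^2/\epsilon .
\]
Also $-\E_pe\le\epsilon+\|e\|_p^2/\epsilon$. It remains to substitute these bounds in the identity
\[
f(x^*)-\E_pf=e(x^*)-\bar\Delta(x^*)+\E_p\bar\Delta-\E_pe.\tag*{$\square$}
\]

\subsection{The Value of One Round}

\begin{lemma}\label{lem:value}
For every finite $\cX$ and every $q$ with full support, some $(p,s)$ satisfying \eqref{eq:rule} has $\Psi(p,s;\theta,f)\le(L+2)\epsilon$ for all $\theta\in\Theta$ and $f\in\cF_\theta$.
\end{lemma}

\begin{proof}
A maximizer of $\ip x\theta$ maximizes every $f\in\cF_\theta$, so $\Psi$ is affine in $f$ on $\cF_\theta$. It therefore suffices to consider the finitely many pairs $(\theta,f)$ in which $f$ is a vertex of $\cF_\theta$.

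Use $p(x)$ and $p(x)s(\theta\mid x,y)$ as variables. Their domain is compact and convex. The function $\Psi$ is convex in them, because $(p,u)\mapsto-p\log(u/p)$ is convex. It is continuous, because $1/2\le s\le1/\min_\theta q(\theta)$. By the minimax theorem, it suffices to find, for each distribution $\nu$ of $(\theta,f)$, a pair $(p,s)$ with $\E_\nu\Psi\le(L+2)\epsilon$.

Let $f_\theta=\E_\nu[f\mid\theta]$, which lies in $\cF_\theta$ by convexity, and let $\bar f=\E_\nu f$. Take $p$ from Lemma~\ref{lem:explore} for $\bar f$. Let $\nu(\theta\mid x,y)$ be the posterior after playing $x$ and seeing $y$, and set
\[
s(\theta\mid x,y)=\frac12+\frac{\nu(\theta\mid x,y)}{2q(\theta)} .
\]
This satisfies \eqref{eq:rule}. By concavity of the logarithm, nonnegativity of relative entropy, and Pinsker's inequality,
\[
\E\log s\ge\frac12\E\log\frac{\nu(\theta\mid x,y)}{q(\theta)}\ge\frac12\E\log\frac{\nu(\theta\mid x,y)}{\nu(\theta)}
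=\frac12\E\,\mathrm{KL}\big(\Ber(f_\theta(x))\,\|\,\Ber(\bar f(x))\big)\ge\E\|f_\theta-\bar f\|_p^2 .
\]
By Lemma~\ref{lem:explore}, the regret term of $\E_\nu\Psi$ is $\E[\max f_\theta-\E_pf_\theta]\le(L+2)\epsilon+\gamma\E\|f_\theta-\bar f\|_p^2$. Subtracting $\gamma\E\log s$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lf}}

Assume $\kappa d\le\sqrt T$, since otherwise the bound $\Reg_T\le T$ suffices. Let $\theta^\circ\in\Theta$ be within $T^{-2}$ of $\theta^*$, and define
\[
f_t^\circ(x)=\frac{\mu_t(c_t\ip x{\theta^\circ})+T^{-2}}{1+2T^{-2}} .
\]
Then $f_t^\circ\in\cF_{\theta^\circ}$ and $|f_t^\circ-f_t|\le2T^{-2}$. Since $q_t\ge2^{1-t}/|\Theta|$, the values of $\log s_t$ lie in an interval of length $\log(2^T|\Theta|)$. Replacing $f^\circ_t$ by $f_t$ thus changes $\Psi$ by at most $2T^{-2}(2+\gamma\log(2^T|\Theta|))$. Passing to a net of $\cX_t$ costs at most $1/T$. By Lemma~\ref{lem:value}, the conditional expectation of
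\[
f_t(x_t^*)-f_t(x_t)-\gamma\log s_t(\theta^\circ\mid x_t,y_t),
\]
given the past and the adversary's choices for round $t$, is at most
\[
(L+2)\epsilon+1/T+2T^{-2}\big(2+\gamma\log(2^T|\Theta|)\big).
\]
For every $n$, we have $\sum_{t\le n}\log s_t(\theta^\circ\mid x_t,y_t)=\log(q_{n+1}(\theta^\circ)/q_1(\theta^\circ))\le\log|\Theta|$. Summing over rounds,
\[
\E[\Reg_T]\le(L+2)\epsilon T+5+\gamma(3\log|\Theta|+2)=O\big(\kappa d\sqrt T\log(ST)\big).\tag*{$\square$}
\]
If the assumptions of Problem 2 may fail in some round, the same argument bounds the expected regret incurred before the first such round.

\section{Regret Analysis of \Inv}\label{app:inv}

\subsection{Proof of Lemma~\ref{lem:newton}}

Regularity of a step is determined before its response is drawn, so we may stop the process just before the first irregular step. Put $\Phi_t=\|\tilde w_t-w^*\|^2_{\bA_t}$, so that $\Phi_1\le1$. Projection onto a convex set containing $w^*$ gives $\|w_t-w^*\|_{\bA_t}^2\le\Phi_t$. Expanding the update,
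\[
\Phi_{t+1}\le\Phi_t+m_t^2-2m_ty_t+k_ty_t^2 .
\]
Since $\alpha_t\ge1$, we have $m_t^2-2m_t\E_ty_t\le-m_t^2-2m_t\zeta_t\le-m_t^2/2+2\zeta_t^2$.

The centered term $X_t=-2m_t(y_t-\E_ty_t)$ satisfies $|X_t|\le80$ and $\E_tX_t^2\le80m_t^2$. From $e^z\le1+z+z^2$ for $|z|\le1$, we get $\E_t\exp((X_t-m_t^2/4)/320)\le1$. Similarly, $Z_t=k_ty_t^2/20$ lies in $[0,1]$ and has conditional mean at most $k_t$, so $\E_t\exp(Z_t-2k_t)\le1$. By Ville's inequality, with probability at least $1-2e^{-\iota}$, for all $n$,
\[
\sum_{t\le n}X_t\le\frac14\sum_{t\le n}m_t^2+320\iota,\qquad\sum_{t\le n}k_ty_t^2\le40\sum_{t\le n}k_t+20\iota .
\]
Finally, $k_t=1-\det\bA_t/\det\bA_{t+1}$, so $\sum_tk_t\le D\iota$. Adding the inequalities proves the lemma. \qed

\smallskip
Since $\min\{1,\|\phi_t\|^2_{\bA_t^{-1}}\}\le2k_t$, we also have the elliptic potential bound
\begin{equation}\label{eq:pot}
\sum_t\min\{1,\|\phi_t\|^2_{\bA_t^{-1}}\}\le2D\iota .
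\end{equation}

\subsection{Proof of Theorem~\ref{thm:inv}}

\begin{lemma}\label{lem:level}
Every step of the level estimator is regular, with $\alpha_t\le\kappa$ and $|\zeta_t|\le\kappa/N$. Moreover, $|f_{w^*}(x)-f(x)|\le1/N$ for all $x\in\cX_t$.
\end{lemma}

\begin{proof}
The slopes of $\mu^{-1}$ lie in $[1,\kappa]$ and all means lie in $[0,1]$, so $w^*\in\cW_t$. The increasing functions $g^*$ and $\mu^{-1}$ agree at the points $i/N$. This gives both $|f_{w^*}-f|\le1/N$ and $|g^*-\mu^{-1}|\le\kappa/N$ on $[0,1]$. By the definition of $\hat r_t$ we have $\ip{\phi_t}{w_t}=0$. Hence
\[
m_t=\frac{\mu^{-1}(f(x_t))-g^*(\hat r_t)}\kappa=\frac{f(x_t)-\hat r_t}{\alpha_t}+e_t,\qquad\text{with }\alpha_t\in[1,\kappa],\ |e_t|\le\frac1N .
\]
Thus $\E_ty_t=f(x_t)-\hat r_t=\alpha_tm_t-\alpha_te_t$. The other conditions follow from $|y_t|\le1$, $|m_t|\le2$ and $k_t\le1$.
\end{proof}

For \Inv\ we have $\sum_t\zeta_t^2\le T\kappa^2/N^2\le N$ and $|f(x_t)-\hat r_t|\le\kappa|m_t|+|\zeta_t|$. Lemma~\ref{lem:newton}, whose failure event contributes at most $2Te^{-\iota}\le1$, gives
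\[
\E\sum_t\|f-f_{w_t}\|_{p_t}^2=\E\sum_t(f(x_t)-\hat r_t)^2=O(G).
\]
By Lemma~\ref{lem:explore}, $\E[\Reg_T]=O(L\epsilon T+\kappa^2dG/\epsilon)$. If $\epsilon<1$, this is $\widetilde O(\kappa\sqrt{dGT})$. If $\epsilon=1$, then $\Reg_T\le T\le\kappa\sqrt{dGT}$. Substituting $G$ gives the stated bound. The running time is discussed in Appendix~\ref{app:cost}. \qed

\section{Regret Analysis of \RS}\label{app:rs}

\subsection{Confidence Sets}

We index the quantities of each estimator by its own steps. Call an estimator \emph{valid at step $t$} if $\|\tilde w_s-w^*\|_{\bA_s}\le\beta$ for all $s\le t$. It is valid at step $1$. On the event of Lemma~\ref{lem:newton}, validity passes from step $n$ to step $n+1$ provided that the first $n$ steps are regular and
\begin{equation}\label{eq:bias}
\sum_{t\le n}\zeta_t^2\le\beta^2/4 .
\end{equation}
If the estimator is valid at step $t$, its frozen ellipsoid contains $w^*$. If its constraint set also contains $w^*$, then every $w$ in the ellipsoid satisfies
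\[
\|w-w_t\|_{\bA_\tau}\le\|w-\tilde w_\tau\|_{\bA_\tau}+\|\tilde w_\tau-w^*\|_{\bA_\tau}+\|w^*-w_t\|_{\bA_t}\le3\beta .
\]
From $\bA_t\succeq\bA_\tau$ and $\det\bA_t\le2\det\bA_\tau$ we get $\bA_t\preceq2\bA_\tau$. Both estimators have $\ip{\phi_t}{w_t}=0$. Therefore
\begin{equation}\label{eq:width}
|\ip{\phi_t}w|\le\tfrac92\beta\|\phi_t\|_{\bA_t^{-1}}\qquad\text{for every $w$ in the frozen ellipsoid.}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:warm} and Corollary~\ref{cor:free}}

Work on the event of Lemma~\ref{lem:newton}, and suppose that the level estimator is valid at step $n$. For $t\le n$ and $w=(\theta,g)\in\cE\cap\cW_t$, the slopes of $g$ are at least $1$, so
\[
|f_w(x_t)-\hat r_t|\le|\ip{x_t}\theta-g(\hat r_t)|=\kappa|\ip{\phi_t}w| .
\]
In a warm-up round, the interval of $x_t$ before widening is longer than $b-2/N\ge b/2$. By \eqref{eq:width}, $\|\phi_t\|_{\bA_t^{-1}}\ge b/(18\kappa\beta)$. By \eqref{eq:pot},
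\[
n\le648\kappa^2\beta^2D\iota/b^2 .
\]
Since $D\le3N$, Lemma~\ref{lem:level} gives $\sum_{t\le n}\zeta_t^2\le n\kappa^2/N^2\le1944\kappa^4\beta^2\iota/(b^2N)\le\beta^2/4$. This is \eqref{eq:bias}. By induction the estimator is always valid, and the displayed bound applies to the total number of warm-up rounds.

Validity and Lemma~\ref{lem:level} give $f(x)\in I(x)$ for all arms. In any other round, $\max I(x_t^*)\ge f(x_t^*)\ge u_t$, so $x_t^*$ is kept. The interval of a kept arm contains $u_t$ and has length at most $b$. This proves Lemma~\ref{lem:warm}. \qed

\smallskip
Write $V(u)=\dot\mu(\mu^{-1}(u))$ for the slope at level $u$. If $\mu$ is $R$-smooth, then $\log V$ is $R\kappa$-Lipschitz. With $b=1/(4R\kappa)$, the slope varies by a factor of at most $e^{1/2}<2$ over the levels $[u_t-b,u_t+b]$. Let $c_t\le1$ be its largest value there. On the kept arms, $f(x)=\mu_t(c_t\ip x{\theta^*})$ for some $\mu_t\in\cL_2$. Corollary~\ref{cor:free} now follows from Lemma~\ref{lem:warm}, Theorem~\ref{thm:lf}, and the last sentence of Appendix~\ref{app:lf}. \qed

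\subsection{The Local Model}

Let $w^*=(\theta^*,a^*)$, where $a_j^*=1/V(jb)$ in case (a) and $a_0^*=1$ in case (b). Put $h=12R\kappa b$. The gap estimator has dimension $D\le d+B+1$. The choice of $B$ ensures
\begin{equation}\label{eq:small}
16b\le1/(2\kappa)\le v,\qquad h^2\rho^2D\iota\le144R^2\kappa^4\iota\,(2d+B)/B^2\le1/648 .
\end{equation}

\begin{lemma}\label{lem:local}
With probability at least $1-1/(2T)$, in every round that is neither a warm-up round nor a variance round, $x_t^*$ is kept and the following hold for all kept $x,x'$.
\begin{enumerate}
\item[(i)] $|f(x)-f(x')-\Delta_{w^*}(x,x')|\le h|\Delta_{w^*}(x,x')|$, and $w^*\in\cW_t'$.
\item[(ii)] The reward of $x$ satisfies $\E(r-jb)^2\le2v$.
\item[(iii)] In case (b), $v\le2\dot\mu(\ip{x_t^*}{\theta^*})$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the event of Lemma~\ref{lem:warm}, kept arms have $|f(x)-jb|\le2b$. By the mean value theorem, $f(x)-f(x')=V(u)\ip{x-x'}{\theta^*}$ for some $u$ with $|u-jb|\le2b$. In case (a), $|\log(V(u)/V(jb))|\le2R\kappa b$. This gives the inequality in (i), and (ii) is trivial.

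In case (b), $V$ is $1$-Lipschitz because $|\ddot\mu|\le\dot\mu$. For a kept arm, the quantity $\E(r-jb)^2=V(f(x))+(f(x)-jb)^2$ is thus within $3b$ of $V(jb)$. By the Azuma--Hoeffding inequality, the average over the variance rounds of a cell is within $b$ of the average of the conditional means, except with probability $2e^{-2\iota}$. Take a union bound over the $B+1$ cells. The average is then within $6b$ of $V(u)$ whenever $|u-jb|\le2b$. In particular it exceeds $1/(2\kappa)$, so it equals $v$, and $|V(u)/v-1|\le12\kappa b=h$. This gives the inequality in (i), as well as (ii) and (iii).

In both cases $|\Delta_{w^*}(x,x')|\le4b/(1-h)\le8b$, so $w^*\in\cW_t'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rs}}

Work on the events of Lemmas~\ref{lem:warm} and~\ref{lem:local}, and of Lemma~\ref{lem:newton} for the gap estimator. Let $(x,x')$ be the pair chosen at step $t$, let $|J_t|$ be the length of its interval, and put $\Delta_t^*=\Delta_{w^*}(x,x')$. Write $v_t$ for the value of $v$. For every $w\in\cW_t'$,
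\begin{equation}\label{eq:ident}
\ip{\phi_t}w=\omega_t\,\frac{a_i}\rho\,\big(\Delta_w(x,x')-\hat\Delta_t\big).
\end{equation}

\noindent\textbf{Regularity.} The variable $2\sigma_t(r_t-jb)$ has conditional mean $f(x)-f(x')$. By \eqref{eq:ident} and Lemma~\ref{lem:local}(i), $\E_ty_t=\alpha_tm_t+\zeta_t$ with $\alpha_t=\rho/a_i^*\ge1$ and $|\zeta_t|\le h\omega_t|\Delta_t^*|$. Both $|\hat\Delta_t|$ and $|\Delta^*_t|$ are at most $8b\le v_t/2$. Hence $|m_t|\le\omega_tv_t$ and $|y_t|\le3\omega_t$. Using Lemma~\ref{lem:local}(ii) and the definition of $\omega_t$,
\[
\E_ty_t^2\le17\omega_t^2v_t\le17,\qquad|m_ty_t|\le3,\qquad k_ty_t^2\le9\omega_t^4\|\psi_t\|^2_{\bA_t^{-1}}\le9 .
\]
So every step is regular.

\smallskip
\noindent\textbf{Validity.} Suppose that the estimator is valid at step $n$, and let $t\le n$. Since $J(x',x)=-J(x,x')$, the interval of any two plausible arms contains $0$. It also contains their value of $\Delta_{w^*}$. Thus $|\Delta_t^*|\le|J_t|$. We have $\omega_t|J_t|\le16b\,\omega_t\le1$. Together with \eqref{eq:width}, \eqref{eq:ident} and $a_i\ge1$, this gives $\omega_t|J_t|\le\min\{1,9\rho\beta\|\phi_t\|_{\bA_t^{-1}}\}$. By \eqref{eq:pot},
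\begin{equation}\label{eq:sumJ}
\sum_{t\le n}\omega_t^2|J_t|^2\le162\rho^2\beta^2D\iota .
\end{equation}
Multiplying by $h^2$ and using \eqref{eq:small} yields \eqref{eq:bias}. By induction the estimator is always valid, and \eqref{eq:sumJ} holds for the sum over all steps.

\smallskip
\noindent\textbf{Regret.} The optimal arm is plausible, because $w^*\in\cE'\cap\cW_t'$. Hence $\Delta_{w^*}(x_t^*,x_t)\le|J(x_t^*,x_t)|\le|J_t|$, and the regret of the round is at most $2|J_t|$. By Cauchy--Schwarz and \eqref{eq:sumJ}, the steps with $\omega_t=v_t^{-1/2}$ contribute at most
\[
2\sum_t\sqrt{v_t}\,\omega_t|J_t|=O\Big(\rho D\iota\sqrt{\textstyle\sum_tv_t}\Big).
\]
In case (a), $\rho=\kappa$, $v_t=1$ and $D=O(d+R^2\kappa^4\iota)$. In case (b), $\rho=1$, $D=d+1$, and Lemma~\ref{lem:local}(iii) bounds $v_t$. These are the stated leading terms.

In each remaining step, $\|\phi_t\|^2_{\bA_t^{-1}}=\|\psi_t\|_{\bA_t^{-1}}>v_t\ge1/(2\kappa)$. By \eqref{eq:pot} there are at most $4\kappa D\iota$ such steps. There are also $O(\kappa^2N^2\iota^2B^2)$ warm-up rounds and $O(\iota B^3)$ variance rounds. Each of these rounds has regret at most $1$. Both $N$ and $B^2$ are at most $d\cdot\mathrm{poly}(\kappa,R,\iota)$, so together they contribute $d^3\,\mathrm{poly}(\kappa,R,\iota)$.

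\smallskip
\noindent\textbf{Policy updates.} The policy is determined by $\cE$, $\cE'$ and the completed variance estimates. The ellipsoids are reset $O(N\iota)$ and $O(D\iota)$ times, and at most $B+1$ variance estimates are completed. The running time is discussed in Appendix~\ref{app:cost}. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:stat}}

Put $\varrho=\kappa d/(100\sqrt T)$ and $s^2=\varrho^2/d$. Draw $\theta^*$ from $\mathcal N(0,s^2\bI)$ conditioned on $\|\theta^*\|\le2\varrho$. Let
\[
\mu_0(z)=\frac12+\frac z\kappa,\qquad\mu(z)=\mu_0(z)+\Big(1-\frac1\kappa\Big)\max\{z-\varrho/4,0\}.
\]
Under either link, all means lie in $[1/4,3/4]$. We first run the algorithm with rewards drawn from $\mu_0$.

The likelihood factors are then positive affine functions of $\theta^*$, so every posterior is $s^{-2}$-strongly log-concave on a convex set. By the Brascamp--Lieb inequality \cite{BL}, such a law has covariance at most $s^2\bI$. The same holds for its exponential tilts, so its centered one-dimensional marginals are sub-Gaussian with variance proxy $s^2$.

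Let $\bar\theta_t$ and $\mathbf\Sigma_t$ be the posterior mean and covariance, and put $\bar r_t=\mu_0(\ip{x_t}{\bar\theta_{t-1}})$. Bayes' rule gives
\[
\bar\theta_t-\bar\theta_{t-1}=\frac{r_t-\bar r_t}{\kappa\,\bar r_t(1-\bar r_t)}\,\mathbf\Sigma_{t-1}x_t,
\]
so $\E\|\bar\theta_t-\bar\theta_{t-1}\|^2\le6s^4/\kappa^2$. Let $\tau$ be the first time that $\|\bar\theta_t\|>\varrho/8$. By Doob's inequality, $\Pr(\tau\le T)\le384Ts^4/(\kappa\varrho)^2<0.04$.

Let $H$ count the rounds $t\le\min\{\tau,T\}$ with $\ip{x_t}{\theta^*}>\varrho/4$. In such a round $\ip{x_t}{\theta^*-\bar\theta_{t-1}}>\varrho/8$, so $\E H\le Te^{-d/128}$. For large $C$, the event
\[
\{\tau>T,\ H\le T/2,\ \|\theta^*\|\ge\varrho/2\}
\]
therefore has probability at least $0.9$.

The two links agree below $\varrho/4$ and differ by at most $2\varrho$ above it. The relative entropy between the laws, under $\mu_0$ and $\mu$, of $\theta^*$ and the history stopped at $\min\{\tau,T\}$ is thus at most $24\varrho^2\E H\le\kappa^2d^2e^{-d/128}\le0.01$. By Pinsker's inequality, the event has probability at least $0.8$ under $\mu$. On it, at least $T/2$ rounds have regret at least $\mu(\varrho/2)-\mu(\varrho/4)=\varrho/4$. The average regret over the prior is at least $\varrho T/10$. \qed

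\subsection{Proof of Theorem~\ref{thm:hard}}

We may assume $\epsilon\le2/3$. Fix an integer $A>C/\epsilon$, and take $k$ and $\eta$ from Conjecture~\ref{conj}. Put $m=n^A$, $\ell=k+1$ and $s=\lceil4/\epsilon\rceil$. In this proof, asymptotic notation refers to $n\to\infty$ and may hide these constants. We turn a bandit algorithm with the stated guarantee into a distinguisher.

\smallskip
\noindent\textbf{Step 1: From a parity to a halfspace.} To sample $i$, add a uniformly random literal on a new variable. Let $z_i\in\{0,\pm1\}^n$ be the signed indicator of the resulting $\ell$ literals. In the planted model, let $j_i$ be the number of them that are false, so that $\ip{z_i}\xi=\ell-2j_i$. Given $z_i$, the added literal is uniform among the $\ell$. Hence
\[
\E[y_i\mid z_i,\xi]=(1-2\eta)(-1)^{j_i}(1-2j_i/\ell).
\]
Because $\ell$ is even, $(-1)^j(1-2j/\ell)\in[-1,1-2/\ell]$ for $1\le j\le\ell$. Define
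\[
u_i=\frac12\Big(1-\frac{y_i}{1-2\eta}\Big),\qquad U_i=\E[u_i\mid z_i,\xi].
\]
In the planted model, $U_i=0$ if $j_i=0$, and $U_i\in[1/\ell,1]$ otherwise. In the null model, $U_i=1/2$.

\smallskip
\noindent\textbf{Step 2: Matching moments.} Let $\Pi$ be uniform on $\Lambda=\{-1,-M,-2M,\dots,-sM\}$, and let $\Pi_0$ be the point mass at $+1$. Lagrange interpolation gives a signed measure $\lambda$ on $\Lambda$ that agrees with $\Pi_0$ on polynomials of degree at most $s$. Its weight at $-aM$ is
\[
\frac2{1-aM}\prod_{a'\in\{1,\dots,s\}\setminus\{a\}}\frac{1+a'M}{(a'-a)M},
\]
which tends to $0$ as $M\to\infty$. Its weight at $-1$ therefore tends to $1$. Fix $M\ge2$ so large that $\lambda\ge-\Pi/\ell$. For $U\in[1/\ell,1]$, the measure $\Pi_U=(1-U)\lambda+U\Pi$ is then a probability measure on the \emph{negative} numbers $\Lambda$. It has the same first $s$ moments as $(1-U)\Pi_0+U\Pi$.

\smallskip
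\noindent\textbf{Step 3: The bandit instances.} Put $d=n+1$, $\kappa=2\ell sM$, $\delta'=1/(40\ell m)$ and $\delta=\delta'/(sM)$. For $i=1,\dots,m$, let $t_i=1/4+i/(2m)$ and $\pi_i=1/4+t_i/2$. Context $i$ has the two arms
\[
x_i^0=(t_i,0),\qquad x_i^1=\big(t_i+\delta'(1-\ell),\ \delta'\sqrt n\,z_i\big),
\]
which lie in the unit ball for large $n$. Let $N=\lfloor m^{2-\epsilon}\rfloor$. Each of the $T=mN$ rounds presents an independent uniformly random context.

In the planted model take $\theta^*=(1,\xi/\sqrt n)$, and in the null model take $\theta^*=(1,0)$. Then $\ip{x_i^1}{\theta^*}=t_i+\delta'o_i$, where $o_i=1-2j_i$ in the planted model and $o_i=1-\ell$ in the null model. Draw $\beta_i\sim\Pi_{U_i}$ independently. By Steps 1 and 2, $\beta_i$ and $o_i$ have the same sign.

Let $\mu$ be the piecewise linear function through all the points $(t_i,\pi_i)$ and $(t_i+\delta'o_i,\pi_i+\delta\beta_i)$, continued with slope $1/2$. Since $1\le|\beta_i|\le sM$ and $1\le|o_i|\le2\ell$, the slope between the two points of one context lies in $[1/\kappa,1]$. Between the nearest points of consecutive contexts, the horizontal distance lies in $[0.4/m,0.5/m]$ and the vertical distance in $[0.2/m,0.25/m]$. So $\mu\in\cL_\kappa$, and Bernoulli rewards give an instance of Problem 1 for every outcome of the $\beta_i$.

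Each suboptimal play costs at least $\delta$. By the assumed guarantee, the expected fraction of suboptimal plays is at most
\[
Fd^CT^{-1/3-\epsilon}/\delta=O(n^Cm^{-\epsilon})=o(1),
\]
where we used $(3-\epsilon)(1/3+\epsilon)\ge1+\epsilon$. In the null model, $x_i^1$ is never optimal. In the planted model, it is optimal exactly when $j_i=0$, and these events are independent with probability $2^{-\ell}$. Hence the fraction of rounds in which the second arm is played converges in probability to $0$ in the null model and to $2^{-\ell}$ in the planted model. Comparing it with $2^{-\ell-1}$ distinguishes the models. It remains to simulate the rewards from the samples alone.

\smallskip
\noindent\textbf{Step 4: Simulating the rewards.} The mean $\pi_i$ of $x_i^0$ is known. For $x_i^1$, we prepare a table of $2N$ rewards. By a Chernoff bound, no context appears more than $2N$ times with probability $1-o(1)$.

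Fix $i$, and let $P_\beta$ be the law of $2N$ independent $\Ber(\pi_i+\delta\beta)$ variables $Y_1,\dots,Y_{2N}$. For a measure $\Gamma$, write $P_\Gamma=\int P_\beta\,d\Gamma(\beta)$. Let $X_a=(Y_a-\pi_i)/(\pi_i(1-\pi_i))$. Under $P_0$ these variables are independent, centered and bounded by $3$. With $e_a$ the elementary symmetric polynomial of degree $a$,
\begin{equation}\label{eq:lr}
\frac{dP_\beta}{dP_0}=\prod_{a=1}^{2N}(1+\delta\beta X_a)=\sum_{a\ge0}(\delta\beta)^ae_a(X),\qquad\|e_a(X)\|_{L^2(P_0)}\le(18N)^{a/2}.
\end{equation}
For $|\beta|\le sM$, the term of degree $a$ has norm at most $m^{-a\epsilon/2}$. By Step 2, the terms of degree at most $s$ cancel between $P_{\Pi_{U_i}}$ and $(1-U_i)P_1+U_iP_\Pi$. These two laws are therefore within $O(m^{-2})$ in total variation.

The distinguisher forms the signed measure $Q_i=(1-u_i)P_1+u_iP_\Pi$, which has total mass $1$, and draws the table from its normalized positive part. This takes polynomial time, since the weight of a table depends only on its number of ones.

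The negative part of $Q_i$ is negligible. On the event $|\sum_aX_a|\le\sqrt N\log m$, the logarithm of \eqref{eq:lr} is $O(m^{-\epsilon/2}\log m)$ for all $|\beta|\le sM$. As $u_i$ is bounded, $dQ_i/dP_0=1+o(1)>0$ on this event. Under each such $P_\beta$, the mean of $\sum_aX_a$ is $O(\delta N)=o(\sqrt N)$. By Hoeffding's inequality, the event fails with probability $m^{-\omega(1)}$. The law of the table is thus within $m^{-\omega(1)}$ of $Q_i$.

Finally, condition on $\xi$ and on all the $z_i$. The labels are then independent, and $Q_i$ is affine in $u_i$, so $\E Q_i=(1-U_i)P_1+U_iP_\Pi$. Hence the tables are independent, and table $i$ is within $O(m^{-2})$ of $P_{\Pi_{U_i}}$ in total variation. The whole simulation is within $o(1)$ of the experiment in Step 3. The distinguisher therefore errs with probability $o(1)$, contradicting Conjecture~\ref{conj}. \qed

\section{Computational Cost}\label{app:cost}

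A step of either Newton estimator is a rank-one update and a convex quadratic program with $O(D+K^2)$ linear constraints. A round of \Inv\ also computes $O(\log T)$ designs by Lemma~\ref{lem:kw}. In \RS, the condition $f_w(x)\ge u$ is the linear inequality $\ip x\theta\ge\ip{\mathbf h(u)}g$. Likewise, $\Delta_w(x,x')\ge u$ is the linear inequality $v\ip{x-x'}\theta\ge ua_i$. Each endpoint of $I(x)$ or $J(x,x')$ is therefore found by bisection on $u$, where each test asks whether a polyhedron meets an ellipsoid. All dimensions are polynomial in $d,T,\kappa,R$ and $\log S$, so both algorithms run in polynomial time.

\end{document}
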